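# The Complexity of Approximate Projective Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data that no single low dimensional subspace explains can often be explained by a few subspaces, with each point lying close to one of them. Projective clustering is the problem of fitting $k$ subspaces of dimension $j$ to $n$ points in $\mathbb R^d$. Its best known special cases, principal component analysis and $k$-means, can be approximated arbitrarily well in linear time once the size of the model is fixed. Can the general problem be approximated nearly as fast? Known approximation schemes either take time $n^g$, with an exponent that grows with $k$ and $j$, or require integer coordinates of polynomial magnitude. Coresets, the usual tool, fail to exist already for two planes in $\mathbb R^3$.

We give a randomized $(1+\varepsilon)$-approximation algorithm that runs in time $f(k,j,\varepsilon)\,nd\log n$ on arbitrary real data. It returns exactly $k$ subspaces of dimension $j$ and discards no points. It applies also to affine flats, and to every $\ell_z$ norm of the errors with $1\le z\le\infty$. The main step is a dimension free aggregation theorem, which replaces a vote among many models by a single model of the same size. We also deduce an approximate Helly theorem for unions of $k$ subspaces. The function $f$ comes from Ramsey's theorem and is of tower type.

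## 1 Introduction

A common way to describe points $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ is to approximate each of them by a point from one of a few subspaces. We call a tuple $U=(U_1,\dots,U_k)$ of $j$ dimensional linear subspaces a *model*. The error of a subspace $V$, and of a model $U$, at a point $x$ is

$$h_V(x)=\min_{v\in V}\|x-v\|,\qquad h_U(x)=\min_{l\le k}h_{U_l}(x).$$

Write $h_U(X)\in\mathbb R^n$ for the vector of errors on the data. The projective clustering problem, also called subspace clustering, is to minimize

$$E(U)=\Phi\big(h_U(X)\big),\tag{1.1}$$

where $\Phi$ is usually an $\ell_z$ norm. The choice $z=2$ is least squares, $z=1$ is its robust variant, and $z=\infty$ asks for a cover of the data by $k$ slabs or cylinders of least width. We denote the minimum by $E^*$.

Deciding whether $E^*=0$ is NP-hard when $k$ is part of the input, already for affine lines in the plane (Megiddo and Tamir, 1982). We must therefore expect a heavy dependence on the size of the model. This paper asks whether the size of the model must also enter the exponent of $n$. In quantitative terms, we seek a model with

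$$E(U)\le(1+\varepsilon)E^*$$

in time that is nearly linear in $nd$, up to a factor depending on $k$, $j$ and $\varepsilon$ alone. The guarantee is relative, so it remains meaningful when the noise is far smaller than the data.

### 1.1 Background and related work

Unions of subspaces are used in motion segmentation, face clustering and system identification (Vidal, 2011). In practice they are often fitted by alternating minimization (Bradley and Mangasarian, 2000). The algorithms with guarantees fall into four groups.

- **Special models.** Linear time approximation schemes exist for one subspace (Shyamalkumar and Varadarajan, 2012) and for $k$ points (Bădoiu et al., 2002; Kumar et al., 2010). Near linear time is known for $k$ affine lines in fixed dimension (Agarwal et al., 2005; Feldman et al., 2006). Har-Peled (2004) achieved it for two slabs in $\mathbb R^3$, as a first step towards $k$ slabs.
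- **General data.** Har-Peled and Varadarajan (2002) for $z=\infty$, Deshpande et al. (2006) for $z=2$, and Deshpande and Varadarajan (2007) for finite $z$ give schemes whose dependence on $n$ is $n^{\mathrm{poly}(k,j,1/\varepsilon)}$.
- **Integer data.** If the coordinates are integers of magnitude at most $\Delta$, the time can be reduced to $n$ times a power of $\log(n\Delta)$ (Edwards and Varadarajan, 2005; Varadarajan and Xiao, 2012; see also Feldman et al., 2020; Tukan et al., 2022). The exponent grows with $k$ and $j$. Since $\log\Delta$ may be polynomial in the length of the input, these are not fixed-parameter algorithms for general data.
- **Relaxed outputs.** Fast algorithms exist if one may use $O(k\log n)$ subspaces (Feldman and Langberg, 2011) or discard a fixed fraction of the points (Ding and Xu, 2012).

To our knowledge it has remained open whether the general problem has an approximation scheme with a fixed exponent, even for $k$ planes in $\mathbb R^3$.

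The obstacle was identified by Har-Peled (2004), and the following example is in the spirit of his. Let $x_i=(4^i,4^{n+1-i},0)$, and let $U^t$ consist of the planes $y_3=4^{-t}y_1$ and $y_3=4^{-(n+1-t)}y_2$. The error of $U^t$ exceeds $0.9$ at $x_t$ and is at most $1/4$ at every other data point. Hence no proper subset of the data approximates the maximal error of all models. Our algorithm does not summarize the data. It fits many models, each allowed to fail on a few points, and then constructs a new model from them.

Several of our tools are borrowed. The reweighting of points is that of Clarkson (1995) and of boosting (Freund, 1995). Replacing an overwhelming vote by one member of a class is the idea behind the projection number of Bousquet et al. (2020). Passing to a homogeneous subsequence in order to handle arbitrary scales follows Bukh and Matoušek (2014). Fact 1 below is a real analogue of the finite breadth of convex sets over valued fields (Chernikov and Mennen, 2023). Section 4 uses sample compression (Littlestone and Warmuth, 1986), together with the estimate of Vainsencher et al. (2011) that representation error is Lipschitz in the dictionary when the coefficients are bounded.

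We do not study generalization. Additive bounds for bounded data are given by Bucarelli et al. (2023), who also review earlier ones.

## 2 Results

We assume $n\ge2$ and $1\le j<d$. Time is counted in operations on real numbers. Appendix A lists these operations and discusses rational inputs. Products of vectors in $\mathbb R^n$ are taken coordinatewise.

**An approximation scheme with near linear running time.** Our main result is proved in Section 5.

**Theorem 1.** *There are a computable function $f$ and a randomized algorithm with the following property. Given any $n$ points in $\mathbb R^d$, integers $k,j$, an exponent $z\in[1,\infty]$ and $\varepsilon\in(0,1)$, the algorithm runs in time $f(k,j,\varepsilon)\,nd\log n$. With probability at least $2/3$ it returns a model $U$ with $E(U)\le(1+\varepsilon)E^*$ for $\Phi=\|\cdot\|_z$. The same holds for affine flats in place of subspaces.*

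The confidence can be raised by repeating the algorithm and keeping the best model. Our $f$ is a tower of exponentials of height $2^{O(j)}/\varepsilon^2$, with $k$ at the top. The theorem thus determines the dependence on the size of the data up to one logarithm, but it does not provide a practical method.

**Other objectives.** A norm $\Phi$ is *monotone* if $0\le v\le v'$ implies $\Phi(v)\le\Phi(v')$. Examples are the sum of a given number of largest errors, and the largest total error among several groups of points. Abbasi et al. (2023) gave fixed-parameter approximation schemes for such objectives when the centers are points. We access $\Phi$ through two convex programs, in which $w$ is a positive probability vector, $v\ge0$ and $\beta\ge0$:

$$\max\Big\{\sum_i w_i\log\sigma_i:\ \sigma>0,\ \Phi(\sigma)\le1\Big\},\qquad \min\Big\{\Phi\big((1-\xi)v\big):\ \xi\in[0,1]^n,\ \langle w,\xi\rangle\le\beta\Big\}.\tag{2.1}$$

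The second program with $\beta=0$ evaluates $\Phi$.

**Theorem 2.** *Theorem 1 holds for every monotone norm $\Phi$, with an additional $f(k,j,\varepsilon)\log n$ calls to a solver for (2.1).*

**Many models can be aggregated into one.** The central step is the following theorem, proved in Section 3. It involves no data, and its constants depend on neither the dimension nor the number of models.

**Theorem 3.** *For all $k,j$ and $\varepsilon\in(0,1)$ there are computable $r\in\mathbb N$ and $\alpha>0$, and a map $\mathrm{Agg}$ from $r$-tuples of models to models, computable in time $O_{k,j,\varepsilon}(d)$, with the following property.*

*Let $U^1,\dots,U^T$ be any models in $\mathbb R^d$. Draw $t_1,\dots,t_r$ uniformly and independently from $\{1,\dots,T\}$, and put $A=\mathrm{Agg}(U^{t_1},\dots,U^{t_r})$. Then with probability at least $\alpha$ there is a probability vector $\nu$ on $\{1,\dots,T\}$ with $\max_t\nu(t)\le1/(\alpha T)$ such that*

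$$\nu\big\{t:\ h_A(x)>(1+\varepsilon)h_{U^t}(x)\big\}\le\varepsilon\qquad\text{for every }x\in\mathbb R^d.$$

In particular, $A$ fits every point that is fitted by all but a sufficiently small constant fraction of the models. The example in Section 1.1 shows that none of the given models need have this property.

**Learning with exemptions.** The models to be aggregated come from a learner that may ignore a small weighted fraction of the data. The next statement is a weighted counterpart of the result of Ding and Xu (2012). We give a self-contained proof in Section 4.

**Proposition 1.** *Let $\varepsilon,\beta\in(0,1)$, and let $w$ be a positive probability vector on $\{1,\dots,n\}$. A randomized procedure returns a model $U$ and a vector $\xi\in[0,1]^n$ with $\langle w,\xi\rangle\le\beta$, such that with probability at least $1-\beta$,*

$$\Phi\big((1-\xi)h_U(X)\big)\le\frac{1+\varepsilon}{1-\varepsilon}E^*.\tag{2.2}$$

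*It takes time $O_{k,j,\varepsilon,\beta}(nd)$ and makes $O_{k,j,\varepsilon,\beta}(1)$ calls to (2.1). For $\ell_z$ norms no calls are needed.*

**Small certificates exist although coresets do not.** A small subset of the data cannot witness the error of every model, but it can witness the error of the best one. This is also proved in Section 5.

**Corollary 1.** *For all $k,j$ and $\varepsilon>0$ there is an integer $s$ with the following property, in every dimension. If any $s$ or fewer points of a finite set $X$ lie within distance $1$ of a union of $k$ subspaces of dimension $j$, then $X$ lies within distance $1+\varepsilon$ of such a union.*

## 3 Aggregation of models

This section proves Theorem 3. We first combine single subspaces at the loss of a factor depending on $j$. We then reduce this factor to $1+\varepsilon$ by averaging. Finally, Ramsey's theorem makes the construction work for all $k$ subspaces of a model at once.

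All subspaces in the lists below have dimension $j$. Ties between eigenvectors are broken by a fixed rule that depends only on the ordered list at hand. We repeatedly use that $h_V$ is a seminorm bounded by the Euclidean norm.

**Fact 1.** *If $x_1,\dots,x_{j+1}$ are within distance $1$ of a $j$ dimensional subspace, then there is an index $t$ such that every subspace $W$ satisfies*

$$h_W(x_t)\le j+1+\sum_{u\ne t}h_W(x_u).$$

Indeed, the projections of the $x_u$ on the given subspace satisfy a nontrivial linear relation. Normalize its coefficients so that $\lambda_t=1=\max_u|\lambda_u|$. Then $\|\sum_u\lambda_ux_u\|\le j+1$, and the triangle inequality gives the claim.

### 3.1 Combining two lists of subspaces

We fix the constants

$$C_0=2^{j+1}(j+2),\qquad C_1=(j+1)^2C_0,\qquad c=j(j+1)+1.$$

**Definition 1 (Crossover).** For nonempty lists of subspaces $L$ and $R$, let

$$g_{L,R}(x)=\min_{y+y'=x}\Big(\sum_{V\in L}h_V(y)^2+\sum_{V\in R}h_V(y')^2\Big).$$

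This is a positive semidefinite quadratic form, known as a parallel sum (Anderson and Duffin, 1969). The *crossover* $Z(L,R)$ is the span of the eigenvectors belonging to its $j$ smallest eigenvalues. The lists are *compatible* if all its other eigenvalues are at least $C_0^{-2}$.

Adding subspaces to either list increases the form, and so preserves compatibility. For compatible lists we have $h_{Z(L,R)}^2\le C_0^2\,g_{L,R}$. If both lists have length $j+1$, the choices $y=x$ and $y'=x$ give

$$h_{Z(L,R)}(x)\le C_0\sqrt{j+1}\,\min\Big\{\max_{V\in L}h_V(x),\ \max_{V\in R}h_V(x)\Big\}.\tag{3.1}$$

Thus a single subspace fits both the points fitted by all of $L$ and the points fitted by all of $R$. The first lemma shows that compatible lists cannot be avoided.

**Lemma 1.** *Every sequence of $3j+2$ subspaces contains $2j+2$ consecutive terms whose first and second halves are compatible.*

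*Proof.* Let $V_1,\dots,V_{j+2}$ be the middle terms. It suffices to find $t\in\{1,\dots,j+1\}$ for which $(V_1,\dots,V_t)$ and $(V_{t+1},\dots,V_{j+2})$ are compatible, since these lists can be extended outwards to length $j+1$.

Suppose there is no such $t$. For each $t$, the corresponding form is then at most $\|\cdot\|^2/C_0^2$ on a space of dimension $j+1$. That space contains a nonzero vector $e_t$ orthogonal to $V_{t+1}$. Scale it to have length $\kappa_t=2^t(j+2)\le C_0$, so that the form is at most $1$ at $e_t$. We can then write $e_t=x_t+x_t'$, where $h_{V_a}(x_t)\le1$ for $a\le t$ and $h_{V_a}(x'_t)\le1$ for $a>t$. Consequently,

$$h_{V_a}(x_t)\le1\ \ (a\le t),\qquad h_{V_{t+1}}(x_t)\ge\kappa_t-1,\qquad h_{V_a}(x_t)\le\kappa_t+1\ \ (a>t).$$

All the $x_t$ are within distance $1$ of $V_1$. Take the index $t$ of Fact 1, and $W=V_{t+1}$. This gives

$$\kappa_t-1\le j+1+\sum_{u<t}(\kappa_u+1)+\sum_{u>t}1=2j+1+\sum_{u<t}\kappa_u.$$

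But $\kappa_t-\sum_{u<t}\kappa_u=2j+4$, a contradiction. ∎

Next we need the crossover to compete with subspaces that took no part in its construction.

**Definition 2.** Write a sequence of $2j+2+c$ subspaces as $(L,I,R)$, where $L$ and $R$ have length $j+1$. The sequence is *bridged* if

$$h_{Z(L,R)}(x)\le C_1\max_{V\in I}h_V(x)\qquad\text{for all }x\in\mathbb R^d.$$

**Lemma 2.** *Consider a sequence of $2(j+1)^2+1$ subspaces in which every subsequence of length $2j+2$ has compatible halves. It has a bridged subsequence.*

*Proof.* Cut the sequence into

$$L_1,\dots,L_{j+1},\ V_0,\ R_1,\dots,R_{j+1},$$

where $V_0$ is a single subspace and each list has length $j+1$. Let $I_t$ consist of the terms strictly between $L_t$ and $R_t$. It has length $c$ and contains $V_0$. Put $Z_t=Z(L_t,R_t)$.

Suppose no $(L_t,I_t,R_t)$ is bridged. After scaling, we obtain points $x_t$ that are within distance $1$ of every member of $I_t$ and satisfy $h_{Z_t}(x_t)>C_1$. If $u<t$ then $I_u$ contains $L_t$, and if $u>t$ then $I_u$ contains $R_t$. In both cases (3.1) gives $h_{Z_t}(x_u)\le C_0\sqrt{j+1}$.

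All the points are within distance $1$ of $V_0$. By Fact 1, some $t$ has

$$h_{Z_t}(x_t)\le j+1+jC_0\sqrt{j+1}\le C_1,$$

a contradiction. ∎

### 3.2 Averaging

To remove the factor $C_1$, we apply Lemma 2 to averages of subspaces, at a point where these averages have much smaller error. We use the following classical result.

**Fact 2 (Ramsey, 1930).** *For all integers $q,M,K$ there is a computable $N$ with the following property. Whenever the $q$-subsets of $\{1,\dots,N\}$ are colored with $K$ colors, there is a set of size $M$ whose $q$-subsets all have the same color.*

**Lemma 3.** *For every $b$ there is a computable $\mathrm{Ram}(b)$ such that any $\mathrm{Ram}(b)$ vectors in a Euclidean unit ball include $b$ vectors $y_1,\dots,y_b$ with*

$$\Big\|\sum_a\lambda_ay_a\Big\|^2\le3\sum_a\lambda_a^2\qquad\text{whenever }\sum_a\lambda_a=0.$$

*Proof.* Divide $[-1,1]$ into $2b$ intervals of length $1/b$, and color each pair of vectors by the interval containing its inner product. Take $b$ vectors whose pairs all have the same color. Let $G$ be their Gram matrix, and let $\tau$ be a point of that interval. The entries of $G-\tau\mathbf 1\mathbf 1^\top$ have absolute value at most $2$ on the diagonal and at most $1/b$ elsewhere. By Gershgorin's theorem its eigenvalues are at most $3$. Its quadratic form agrees with that of $G$ on vectors orthogonal to $\mathbf 1$. ∎

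From now on $b=\lceil(4C_1/\varepsilon)^2\rceil$ and $\delta=3j^2/b$. Since $\sqrt b\ge4j^2$, we have $\delta\le1/2$ and

$$\sqrt{6/b}+2\delta\le4/\sqrt b\le\varepsilon/C_1.\tag{3.2}$$

**Definition 3.** A *block* $B$ is a list of $b$ subspaces. Let $P_B$ be the average of the orthogonal projections on its members. Let $W(B)$ be the span of the eigenvectors belonging to the $j$ largest eigenvalues of $P_B$. The block is *thin* if all other eigenvalues are at most $\delta$.

An eigenvalue $\lambda\in[0,\delta]$ satisfies $\lambda\le2\delta(1-\lambda)$. Expanding $x$ in eigenvectors, we find that a thin block satisfies

$$h_{W(B)}(P_Bx)\le2\delta\,\|x-P_Bx\|\qquad\text{for all }x.\tag{3.3}$$

**Lemma 4.** *Every sequence of $\mathrm{Ram}(b)$ subspaces has a subsequence that is a thin block.*

*Proof.* Let the columns of $O_a\in\mathbb R^{d\times j}$ be an orthonormal basis of the $a$-th subspace. Apply Lemma 3 to the matrices $O_a/\sqrt j$ in the Frobenius norm. Let $B$ be the resulting block, and $\bar O$ the mean of its matrices. Centering a coefficient vector does not increase its length, so the map $\lambda\mapsto\sum_{a\in B}\lambda_a(O_a-\bar O)$ has norm at most $\sqrt{3j}$. The same bound holds for its adjoint:

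$$\sum_{a\in B}\langle O_a-\bar O,Y\rangle^2\le3j\|Y\|_F^2\qquad\text{for all }Y\in\mathbb R^{d\times j}.$$

Let $u$ be a unit vector orthogonal to the columns of $\bar O$. Sum this inequality over the $j$ matrices $Y$ that have one column equal to $u$ and the others zero. The result is

$$u^\top P_Bu=\frac1b\sum_{a\in B}\|(O_a-\bar O)^\top u\|^2\le\delta.$$

Such vectors $u$ form the unit sphere of a space of codimension at most $j$. By the Courant–Fischer theorem, $B$ is thin. ∎

### 3.3 From subspaces to models

Consider a sequence of models whose length is a multiple of $b$. Take the $l$-th subspace of each model, cut the resulting list into consecutive blocks, and replace each block $B$ by $W(B)$. We call the result the *$l$-th trace* of the sequence.

Let $r=(2j+2)b$. For a sequence of $r$ models, we define $\mathrm{Agg}$ to be the model whose $l$-th subspace is the crossover of the two halves of the $l$-th trace. Its running time is checked in Appendix A.

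Let $m=\lceil k\,\mathrm{Ram}(cb)/\varepsilon\rceil$. In a sequence of $r+m$ models, call the first $r/2$ and the last $r/2$ terms *outer*, and the other $m$ terms *inner*. Let $A$ be the aggregate of the outer terms. The sequence is *good* if, for every $x$, at most $\varepsilon m$ inner terms $U$ satisfy $h_A(x)>(1+\varepsilon)h_U(x)$.

**Lemma 5.** *There is a computable $N=N(k,j,\varepsilon)$ such that every sequence of $N$ models has a good subsequence.*

*Proof.* For each $l\le k$ consider three properties of subsequences.

- (a) For length $b$: the $l$-th subspaces form a thin block.
- (b) For length $r$: the $l$-th trace has compatible halves.
- (c) For length $r+cb$: the $l$-th trace is bridged.

Apply Fact 2 once for each of these lengths, with $2^k$ colors. For $N$ large enough we obtain a subsequence $H$ of length

$$\max\big\{r+m,\ \mathrm{Ram}(b),\ (2(j+1)^2+1)b\big\}$$

in which each of the $3k$ properties holds either always or never.

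We claim that they all hold always. For (a), Lemma 4 supplies one instance. For (b) and (c), consider the $l$-th trace of the first $(2(j+1)^2+1)b$ terms of $H$. Each of its subsequences is the trace of a subsequence of $H$. Lemma 1 supplies an instance of (b), so (b) holds always. Lemma 2 then supplies an instance of (c).

We now show that any $r+m$ terms of $H$ form a good sequence. Suppose that some $x$ violates the definition. Classify the offending inner terms by the index of their subspace nearest to $x$. Some index $l$ occurs at least $\mathrm{Ram}(cb)$ times. Let $V_a$ be the $l$-th subspaces of these terms, and $\Pi_a$ the projections on them. After scaling $x$,

$$h_{V_a}(x)\le1\ \text{ for all }a,\qquad h_{A_l}(x)\ge h_A(x)>1+\varepsilon.$$

The residuals $x-\Pi_ax$ lie in the unit ball. Select $cb$ of them by Lemma 3, and cut the corresponding subspaces, in their order in $H$, into blocks $B_1,\dots,B_c$. The mean residual in $B_i$ is $x-P_{B_i}x$. Hence

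$$\|x-P_{B_i}x\|\le1,\qquad\|P_{B_i}x-P_{B_1}x\|^2\le3\cdot\frac{2b}{b^2}=\frac6b.$$

Put $x'=P_{B_1}x$. By (a), (3.3) and (3.2),

$$h_{W(B_i)}(x')\le\sqrt{6/b}+2\delta\le\varepsilon/C_1\qquad\text{for every }i.$$

Apply (c) to the outer terms together with the $cb$ selected inner terms. The crossover appearing there is $A_l$, and the middle list is $W(B_1),\dots,W(B_c)$. Thus $h_{A_l}(x')\le\varepsilon$, and

$$h_{A_l}(x)\le\|x-x'\|+h_{A_l}(x')\le1+\varepsilon,$$

a contradiction. ∎

*Proof of Theorem 3.* Draw $N$ indices uniformly and independently. By Lemma 5 the corresponding models have a good subsequence. All subsequences of length $r+m$ have the same distribution, so $r+m$ independent indices give a good sequence with probability at least $\binom N{r+m}^{-1}$. Call this number $2\alpha$.

Let $p$ be the conditional probability of goodness given the outer indices. Since $p\le1$ and $\mathbb Ep\ge2\alpha$, we have $p\ge\alpha$ with probability at least $\alpha$. Fix such outer indices. They determine $A$.

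Let $\nu$ be the law of the index at a uniformly random inner position, conditioned on the sequence being good. Before the conditioning this law is uniform, so $\nu(t)\le1/(\alpha T)$. For any $x$, at most an $\varepsilon$ fraction of the inner positions of a good sequence have $h_A(x)>(1+\varepsilon)h_U(x)$. Averaging over good sequences gives the required bound. ∎

## 4 On learning with exemptions

This section proves Proposition 1. We show that any subspace can be imitated on a finite set by a subspace with a short description. A sample of bounded size then yields a bounded list of models, one of which fits most of the data.

Fix $\theta\in(0,1)$, and put

$$\eta=\frac{\theta}{2j(j+1)},\qquad q=\Big\lceil\frac{4j^2(j+1)}{\theta^3}\Big\rceil.$$

Let $\Lambda$ consist of the points of $[-1,1]^j$ whose coordinates are multiples of $1/\lceil j/\theta\rceil$. It contains $0$, and it is a $\theta/(2\sqrt j)$ cover of the cube in the Euclidean norm.

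**Definition 4 (Code).** A *code* consists of $j$ initial points and $q$ pairs $(y,\lambda)$, where $y$ is a point and $\lambda\in\Lambda$. To decode it, let $D$ be the matrix whose columns are the initial points. For each pair in turn, let $e$ be the component of $y$ orthogonal to the range of $D$, and replace $D$ by $D+\eta\,e\lambda^\top$. The coded subspace is the final range, extended to dimension $j$ by a fixed rule if necessary.

**Lemma 6.** *Let $Y$ be a nonempty finite set within distance $\rho$ of a $j$ dimensional subspace $V$. Some subspace $V'$ coded by points of $Y$ satisfies $h_{V'}(y)\le h_V(y)+\theta\rho$ for all $y\in Y$.*

*Proof.* Let $\Pi$ be the projection on $V$. Choose points of $Y$ whose projections form a basis of $\mathrm{span}(\Pi Y)$ of maximal volume, and add arbitrary points of $Y$ to obtain $j$ initial points. Let $D^*=\Pi D$ for the initial matrix $D$. By Cramer's rule, each $y\in Y$ has $\Pi y=D^*a$ for some $a\in[-1,1]^j$. Initially

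$$\|D-D^*\|_F^2\le j\rho^2.\tag{4.1}$$

If $\rho=0$, the initial range already contains $Y$. Suppose that $\rho>0$ and (4.1) holds, and that some $y\in Y$ has a residual $e$ with $\|e\|>h_V(y)+\theta\rho$. The bound on its coefficients $a$ gives

$$\|e\|\le\|y-D^*a\|+\|(D-D^*)a\|\le(j+1)\rho.$$

Since $e$ is orthogonal to the range of $D$,

$$\langle e,(D-D^*)a\rangle=-\|e\|^2+\langle e,y-\Pi y\rangle\le-\theta\rho\|e\|.$$

Let $\lambda\in\Lambda$ be nearest to $a$. By (4.1), $\langle e,(D-D^*)\lambda\rangle\le-\theta\rho\|e\|/2$. The update by $(y,\lambda)$ therefore changes $\|D-D^*\|_F^2$ by at most

$$-\eta\theta\rho\|e\|+\eta^2j(j+1)\rho\|e\|=-\tfrac12\eta\theta\rho\|e\|\le-\tfrac12\eta\theta^2\rho^2.$$

So (4.1) is preserved, and there can be at most $2j/(\eta\theta^2)\le q$ such updates. When none is possible, the claim holds. We complete the code by pairs with $\lambda=0$. ∎

A model is *coded by a sample* if each of its $k$ subspaces is coded by sampled points. The next fact is the standard compression bound.

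**Fact 3.** *For all $k,j,\theta$ and $\gamma,\beta\in(0,1)$ there is a computable $s$ with the following property. Fix a distribution on the data, and a rule declaring which data points each model misses. With probability at least $1-\beta$ over $s$ independent draws, every coded model that misses no sampled point misses a set of probability at most $\gamma$.*

To see this, put $Q=k(j+q)$. There are at most $(s|\Lambda|)^Q$ ways to choose the sample positions and the labels of the codes. Each choice defines a model that is independent of the draws at the other positions. The probability of failure is thus at most $(s|\Lambda|)^Q(1-\gamma)^{s-Q}$, which tends to zero as $s$ grows.

*Proof of Proposition 1.* We first rescale the data. We need a vector $\sigma>0$ with

$$\Phi(\sigma)\le1,\qquad\sum_iw_iv_i/\sigma_i\le\Phi(v)\quad\text{for all }v\ge0.\tag{4.2}$$

For the $\ell_z$ norm, $\sigma_i=w_i^{1/z}$ has this property by Hölder's inequality, with $\sigma_i=1$ when $z=\infty$. In general we take the maximizer of the first program in (2.1), for which (4.2) is the first order optimality condition. This is the factorization of Lozanovskii (1969).

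Let $U^*$ be an optimal model, and put

$$\tilde x_i=x_i/\sigma_i,\qquad\gamma=\varepsilon\beta/2,\qquad\theta=\varepsilon\gamma,\qquad\rho=E^*/\gamma.$$

The quantities $U^*$ and $\rho$ appear only in the analysis. By (4.2) and Markov's inequality, the indices with $h_{U^*}(\tilde x_i)>\rho$ have weight at most $\gamma$. Say that $U$ misses $i$ if

$$h_{U^*}(\tilde x_i)\le\rho\quad\text{and}\quad h_U(\tilde x_i)>h_{U^*}(\tilde x_i)+\varepsilon E^*.$$

The procedure draws $s$ points $\tilde x_i$ according to $w$, with $s$ as in Fact 3, and lists all the models that they code. To analyze the list, divide the sampled points within distance $\rho$ of $U^*$ according to their nearest subspace. Apply Lemma 6 to each nonempty part, and use arbitrary codes for the empty parts. Since $\theta\rho=\varepsilon E^*$, this gives a listed model $U$ that misses no sampled point.

With probability at least $1-\beta$, there is therefore a set $F$ of weight at least $1-2\gamma=1-\varepsilon\beta$ on which $h_U(x_i)\le h_{U^*}(x_i)+\varepsilon E^*\sigma_i$. It follows that

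$$K:=\Phi\big(\mathbf 1_F\,h_U(X)\big)\le(1+\varepsilon)E^*.$$

The procedure assigns a feasible $\xi$ to each listed model, and returns the pair with the least value of $\Phi((1-\xi)h_U(X))$. It remains to choose $\xi$ so that the model found above has value at most $K/(1-\varepsilon)$. For a general norm we solve the second program in (2.1), in which $1-\mathbf 1_F$ is feasible.

For the $\ell_z$ norm, let $\tau\ge0$ be least such that $\{i:h_U(\tilde x_i)>\tau\}$ has weight at most $\beta$, and let $\xi$ be the indicator of this set. Weighted selection finds $\tau$ in time $O(n)$. If $\tau=0$, the value is zero. Otherwise the indices with $h_U(\tilde x_i)\ge\tau$ have weight more than $\beta$, so those among them that lie in $F$ have weight at least $(1-\varepsilon)\beta$. For $z=\infty$ the value is then at most $\tau\le K$. For finite $z$ we get $(1-\varepsilon)\beta\tau^z\le K^z$, and the $z$-th power of the value is

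$$\sum_{i:\,h_U(\tilde x_i)\le\tau}w_i\,h_U(\tilde x_i)^z\le K^z+\varepsilon\beta\tau^z\le\frac{K^z}{1-\varepsilon}.$$

The list has length $O_{k,j,\varepsilon,\beta}(1)$, and evaluating one model takes time $O(kjnd)$. ∎

## 5 The approximation scheme

We now combine the last two sections. Reweighting ensures that each point is rarely exempted, and aggregation then removes the exemptions altogether. We treat linear subspaces first and affine flats afterwards.

Let $\varepsilon\le1/10$, take $r$ and $\alpha$ from Theorem 3, and put

$$\beta=\varepsilon\alpha/10,\qquad T=\lceil\beta^{-1}\log_2n\rceil.$$

The algorithm is as follows.

1. Give every point weight $1$.
2. For $t=1,\dots,T$, run Proposition 1 with the normalized weights to obtain $U^t$ and $\xi^t$. Multiply the weight of each point $i$ by $1+\xi^t_i$.
3. Repeat $\lceil2/\alpha\rceil$ times: draw $r$ of the models $U^t$ uniformly and independently, and aggregate them. Return the aggregate with the least error.

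*Proof of Theorems 1 and 2 for subspaces.* The bounds on the time and on the number of solver calls follow from Proposition 1 and Theorem 3.

The total weight grows by a factor of at most $1+\beta$ in each round. Since $1+\xi\ge2^\xi$ on $[0,1]$, every $i$ satisfies $2^{\sum_t\xi_i^t}\le n(1+\beta)^T$. Therefore

$$\sum_t\xi_i^t\le3\beta T.\tag{5.1}$$

Say that a round fails if (2.2) does not hold. Given the past, each round fails with probability at most $\beta$. With probability at least $6/7$, then, at most $7\beta T$ rounds fail. Given the outcome of step 2, some aggregate $A$ in step 3 has the property of Theorem 3 with probability at least $1-e^{-2}>6/7$. Both events hold with probability at least $5/7$, and we assume that they do. Let $\nu$ be the probability vector associated with $A$.

For the analysis, put $\zeta^t=\mathbf 1$ if round $t$ fails, and $\zeta^t=\xi^t$ otherwise. The vectors $v^t=(1-\zeta^t)h_{U^t}(X)$ then all satisfy

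$$\Phi(v^t)\le\frac{1+\varepsilon}{1-\varepsilon}E^*.$$

Fix a point $x_i$. By (5.1) and the bound on failures, $\sum_t\zeta_i^t\le10\beta T$. Hence $\sum_t\nu(t)\zeta_i^t\le10\beta/\alpha=\varepsilon$. The set $G_i$ of rounds with $h_A(x_i)\le(1+\varepsilon)h_{U^t}(x_i)$ has $\nu(G_i)\ge1-\varepsilon$. Together these give

$$(1-2\varepsilon)\,h_A(x_i)\le\sum_{t\in G_i}\nu(t)(1-\zeta_i^t)\,h_A(x_i)\le(1+\varepsilon)\sum_t\nu(t)\,v_i^t.$$

The vector $\nu$ is the same for all points. By monotonicity and the triangle inequality for $\Phi$,

$$E(A)\le\frac{1+\varepsilon}{1-2\varepsilon}\sum_t\nu(t)\Phi(v^t)\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-2\varepsilon)}E^*\le(1+10\varepsilon)E^*.$$

The returned model is no worse than $A$. Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof. ∎

*Proof of Theorems 1 and 2 for affine flats.* We may assume that $\Delta=\max_i\|x_i\|>0$ and $\varepsilon\le1/2$. Let $\kappa\ge1$ be the ratio of $\Phi(\mathbf 1)$ to the least norm of a coordinate vector, and put $M=3\kappa\Delta/\varepsilon$. Run the algorithm on the points $\hat x_i=(x_i,M)$, with subspaces of dimension $j+1$.

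A $j$ dimensional flat $F$ gives the subspace $\mathrm{span}(F\times\{M\})$, whose errors are no larger. The lifted optimum is therefore at most the affine optimum, which is at most $\Delta\Phi(\mathbf 1)$. When the algorithm succeeds, every $\hat x_i$ is thus within $2\kappa\Delta$ of its nearest returned subspace.

Let $V$ be a returned subspace that is nearest to some point, and let $e$ be the last coordinate vector. Then $h_V(Me)\le\Delta+2\kappa\Delta\le\varepsilon M$. The projection $u$ of $e$ on $V$ therefore satisfies $\|e-u\|\le\varepsilon$ and $\langle u,e\rangle\ge1-\varepsilon$. In particular, $F=\{y:(y,M)\in V\}$ is a flat of dimension $j$.

Let $p$ be the component of $\hat x_i$ orthogonal to $V$. Then $|\langle p,e\rangle|=|\langle p,e-u\rangle|\le\varepsilon\|p\|$. The point

$$\hat x_i-p+\frac{\langle p,e\rangle}{\langle u,e\rangle}\,u$$

lies in $F\times\{M\}$, at distance at most $\|p\|/(1-\varepsilon)$ from $\hat x_i$. We return these flats, with arbitrary flats in place of unused subspaces. Their error is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the optimum, and rescaling $\varepsilon$ finishes the proof. ∎

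*Proof of Corollary 1.* Assume $\varepsilon\le1/10$, and keep $\alpha$, $\beta$ and $T$ as above. Say that $U$ misses $x$ if $h_U(x)>1+\varepsilon$, and take $s$ from Fact 3 with $\theta=\varepsilon$ and $\gamma=\beta$. By the hypothesis and Lemma 6, every sample of $s$ points codes a model that misses none of them. So for every weighting of $X$, some model misses a set of weight at most $\beta$.

Use these models in step 2, with $\xi^t$ the indicator of the missed set. Then (5.1) holds. Take $A$ and $\nu$ from Theorem 3. For each $x\in X$, the rounds that miss $x$ have $\nu$-measure at most $\varepsilon$, and so do the rounds with $h_A(x)>(1+\varepsilon)h_{U^t}(x)$. Some round is of neither kind, so $h_A(x)\le(1+\varepsilon)^2$. Rescaling $\varepsilon$ gives the statement. ∎

## 6 Conclusions

Our results have two implications for the fitting of unions of subspaces. First, near linear time requires no assumption on the coordinates, no additional subspaces and no discarded points. Second, the absence of coresets does not rule out small certificates or fast algorithms. For fast algorithms it is enough that a class can be learned with exemptions and that its models can be aggregated. The reduction for subspaces in Section 5 uses nothing else.

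The main question left open is the size of $f$. The tower arises only from the use of Ramsey's theorem in Lemma 5, and we do not know whether Theorem 3 holds with an elementary bound on $1/\alpha$. We also do not know whether the factor $\log n$ and the randomness can be removed.

Sparse dictionary learning is a related problem in which the subspaces share their spanning vectors. Dexter et al. (2023) give an approximation scheme for it on inputs of bounded bit complexity. Our aggregation treats the subspaces separately and need not preserve shared vectors, so it does not settle that problem for arbitrary real data.

## References

F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. *FOCS*, 2023.

P. K. Agarwal, C. M. Procopiuc and K. Varadarajan. Approximation algorithms for a k-line center. *Algorithmica*, 2005.

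W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.

M. Bădoiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

P. S. Bradley and O. L. Mangasarian. k-plane clustering. *J. Global Optimization*, 2000.

M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn and M. B. Toftrup. On generalization bounds for projective clustering. *NeurIPS*, 2023.

B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.*, 2014.

A. Chernikov and A. Mennen. Combinatorial properties of nonarchimedean convex sets. *Pacific J. Math.*, 2023.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

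A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.

G. Dexter, P. Drineas, D. P. Woodruff and T. Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. *NeurIPS*, 2023.

H. Ding and J. Xu. Linear time algorithm for projective clustering. arXiv:1204.6717, 2012.

M. Edwards and K. Varadarajan. No coreset, no cry: II. *FSTTCS*, 2005.

P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

D. Feldman, A. Fiat and M. Sharir. Coresets for weighted facilities and their applications. *FOCS*, 2006.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

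D. Feldman, M. Schmidt and C. Sohler. Turning big data into tiny data: constant-size coresets for k-means, PCA, and projective clustering. *SIAM J. Comput.*, 2020.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

S. Har-Peled. No coreset, no cry. *FSTTCS*, 2004.

S. Har-Peled and K. Varadarajan. Projective clustering in high dimensions using core-sets. *SoCG*, 2002.

A. Kumar, Y. Sabharwal and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 2010.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

G. Ya. Lozanovskii. On some Banach lattices. *Siberian Math. J.*, 1969.

N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Operations Research Letters*, 1982.

F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.*, 1930.

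N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. *Discrete Comput. Geom.*, 2012.

M. Tukan, X. Wu, S. Zhou, V. Braverman and D. Feldman. New coresets for projective clustering and applications. *AISTATS*, 2022.

D. Vainsencher, S. Mannor and A. M. Bruckstein. The sample complexity of dictionary learning. *JMLR*, 2011.

K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

R. Vidal. Subspace clustering. *IEEE Signal Processing Magazine*, 2011.

## Appendix A: the cost of the operations

We charge unit cost for an arithmetic operation, a comparison, a power with exponent $z$ or $1/z$, and a uniform random draw. We also allow eigendecompositions of symmetric matrices whose order is bounded in terms of $k$, $j$ and $\varepsilon$, at a cost depending only on that order. These include square roots. Subspaces are stored as orthonormal bases.

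No $d\times d$ matrix needs to be formed. Let $S$ be the sum of the subspaces in a block $B$, or in two lists $L,R$. Its dimension is bounded and at least $j$, and Gram–Schmidt finds an orthonormal basis of it in time $O_{k,j,\varepsilon}(d)$. The operator $P_B$ vanishes on $S^\perp$, so $W(B)$ can be found within $S$.

For the crossover, let $Q_L$ and $Q_R$ be the matrices of the two sums in Definition 1. The matrix of $g_{L,R}$ is $Q_L(Q_L+Q_R)^+Q_R$, and it preserves $S$ and $S^\perp$. We have $Q_L\preceq|L|I$ and $Q_R\preceq|R|I$, with equality on $S^\perp$. So $S^\perp$ belongs to the largest eigenvalue, and $Z(L,R)$ can also be found within $S$. Hence $\mathrm{Agg}$ takes time $O_{k,j,\varepsilon}(d)$.

The largest subsets colored in Lemma 5 have size $r+cb=2^{O(j)}/\varepsilon^2$. Ramsey numbers for $q$-subsets are bounded by towers of height $O(q)$ (Erdős and Rado, 1952). All later parameters add only a constant number of exponentials. This gives the bound on $f$ stated after Theorem 1.

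*Remark.* For rational data and $z\in\{2,\infty\}$, the algorithm is also a fixed-parameter algorithm in the bit model. The unnormalized weights are powers of two with exponent at most $T$, and they are all that one round passes to the next. Each candidate model is obtained from boundedly many data points and weights by boundedly many linear algebra steps. It is therefore defined over a real number field of bounded degree, which also contains its squared errors. Exact arithmetic and comparisons in such fields take polynomial time (Basu et al., 2006). The total time is a function of $k$, $j$ and $\varepsilon$ times a fixed polynomial in the length of the input.
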